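\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[authoryear,round]{natbib}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathrm{P}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{\bf A Short Proof of the Limit Theory for the Wald and Extreme Contrast Tests in Distributed Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Xiao, Gu and Chen proposed a re-normalized Wald test and an extreme contrast test (ECT) for heterogeneity among $K$ distributed M-estimators. Their main result is that the two statistics have independent standard normal null limits when $K$ is of smaller order than the least block size $n$, and that the ECT alone needs no condition on $K$. We give a short and self-contained proof. One lemma about a single block reduces the Wald statistic to a sum of $K$ independent terms. Deleting the two terms selected by the ECT then gives the independence. The argument needs no balance between the block sizes, improves the normal approximation rate of the ECT from $n^{-v/(2v+4)}$ to $n^{-v/(2v+3)}$ under $2v$ moments, and also yields the consistency of both tests. Like the original proof, it uses convexity of the loss, and an example shows that this condition cannot simply be dropped.
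\end{abstract}

\section{Introduction}

Before estimates from many data blocks are pooled, one should check which components of the parameter the blocks share. The classical tool is the weighted dispersion statistic of \citet{cochran}. \citet{py} studied its standardized form in linear panels with a growing number of units, and \citet{rs} found the local power in that model when few units deviate. For general estimators, \citet[Theorem 4.6]{gw} obtained a normal limit and consistency for an empirically standardized version. They assume comparable block sizes and eighth-moment bounds on the estimators and the variance estimators. Another approach, going back to \citet{cox}, selects the most extreme population on one part of the data and tests it on the other. \citet{kr} showed that such splitting can give normal limits regardless of the dimension.

\citet{xgc}, XGC hereafter, joined the two approaches for M-estimators with four moments. Their theory culminates in the joint null limit of a Wald statistic and an extreme contrast statistic (their Theorem 5), which rests on a theorem for each statistic (their Theorems 1 and 2). Their proof writes the Wald statistic as a sum over all pairs of blocks, splits this into four families of terms, and controls the estimated weight of each pair through a chain of lemmas. For independence, it replaces the estimators in the two selected blocks by partial-sample versions. This produces three more families of terms and requires the balance condition $\max_{k,l}n_k/n_l=o(K^{1-1/v})$.

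This paper proves these three theorems without the sum over pairs and without the replacement. All errors within a block are bounded by two random variables (Lemma \ref{lem:block}). The Wald statistic is kept in Cochran's form, a sum of squares minus one square, so that these errors simply add over the blocks. The resulting sum satisfies Lindeberg's condition (Lemma \ref{lem:clt}). Hence \emph{any} two of its terms can be deleted, however they were chosen, and the rest does not involve the data used for the contrast (Lemma \ref{lem:select}). The first lemma also gives the finite-sample error bounds for the ECT in XGC's Theorem 3, with two necessary corrections. The further power results in their Theorems 4, 6 and 7 are not treated.

The ingredients have precedents. Localizing an M-estimator by convexity is standard, and we follow \citet{zdw}, as XGC do. Lemma \ref{lem:select} extends the conditioning argument in XGC's Lemma 1. Removing a few coordinates from a sum is a familiar step in proving that sums and maxima are asymptotically independent \citep{cf,fjll}. What is new is the arrangement, in which the only results quoted are textbook facts about sums of independent variables.

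Section \ref{sec:prelim} gives the assumptions and the single-block lemma. Section \ref{sec:tests} treats the two tests, Section \ref{sec:comb} treats their combination, and Section \ref{sec:concl} concludes. The remaining proofs are in the Appendix.

\section{Preliminaries and Notations}\label{sec:prelim}

We write $\|\cdot\|$ for the Euclidean or operator norm, $\|Y\|_q=(\EE\|Y\|^q)^{1/q}$, and $d(Y)=\sup_x|\PP(Y\le x)-\Phi(x)|$, where $\Phi$ is the standard normal distribution function.

There are $K\ge2$ independent blocks. Block $k$ contains $n_k$ independent observations with law $F_k$ and has a loss $M_k(x;\theta)$, $\theta\in\Theta_k\subset\mathbb{R}^p$. Put $n=\min_kn_k$ and $Z_k=\nabla M_k\nabla M_k^\top$. In the following assumptions $X\sim F_k$, and the positive constants $\rho,r,L,\kappa,\kappa'$ and $v\ge2$ are the same for all blocks.

\begin{assumption}[Identifiability and convexity]\label{a1}
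The set $\Theta_k$ is compact and convex, $M_k(x;\cdot)$ is convex, and $\EE M_k(X;\cdot)$ has a unique minimizer $\theta_k^*$. The set $\Theta_k$ contains the ball $U_k$ of radius $\rho$ about $\theta_k^*$ and lies in the concentric ball of radius $r$.
\end{assumption}

\begin{assumption}[Smoothness and moments]\label{a2}
The loss is twice differentiable in $\theta$. On $U_k$, the maps $\nabla^2M_k(x;\cdot)$ and $Z_k(x;\cdot)$ have Lipschitz constants $G(x)$ and $B(x)$. Each of $\nabla M_k(X;\theta_k^*)$, $\nabla^2M_k(X;\theta_k^*)-\EE\nabla^2M_k(X;\theta_k^*)$, $G(X)$ and $B(X)$ has $\|\cdot\|_{2v}$ norm at most $L$.
\end{assumption}

\begin{assumption}[Nondegeneracy]\label{a3}
The eigenvalues of $H_k=\EE\nabla^2M_k(X;\theta_k^*)$ and $\Sigma_k=\EE Z_k(X;\theta_k^*)$ lie in $[\kappa,\kappa']$.
\end{assumption}

These assumptions are in force throughout. They are those of XGC, with two implicit conditions written out. Convexity is invoked in the proof of their Lemma 2, and without it their theorems fail (Appendix \ref{app:examples}). The inclusion $U_k\subset\Theta_k$ is presupposed by their Assumption 2, which concerns the loss on all of $U_k$, and by their use of the score equation.

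The letter $C$ denotes constants depending only on those above, on the splitting proportion $\gamma$ and on the level $\alpha$. No separate dependence on $p$ arises, because $p\kappa\le\operatorname{tr}\Sigma_k\le L^2$.

Fix a component $j$, which is mostly suppressed in the notation. Let $\vartheta_k$ be the $j$-th coordinate of $\theta_k^*$, and set
\[
\sigma_k^2=(H_k^{-1}\Sigma_kH_k^{-1})_{jj},\qquad
\psi_k(x)=-\sigma_k^{-1}\{H_k^{-1}\nabla M_k(x;\theta_k^*)\}_j .
\]
Assumption \ref{a2} permits differentiation under the expectation, so $\EE\nabla M_k(X;\theta_k^*)=0$. Thus $\EE\psi_k(X)=0$, $\EE\psi_k^2(X)=1$, $\EE\psi_k^4(X)\le C$ and $C^{-1}\le\sigma_k\le C$.

Given a sample $X_1,\dots,X_m$ from $F_k$, let $\widehat\theta$ minimize the empirical loss and let $\widehat\vartheta$ be its $j$-th coordinate. Let $\widehat H$ and $\widehat\Sigma$ be the sample means of $\nabla^2M_k$ and $Z_k$ at $\widehat\theta$, and let $\widehat\sigma^2=(\widehat H^{-1}\widehat\Sigma\widehat H^{-1})_{jj}$. A statistic that calls for the inverse of a singular matrix is set to zero. A ratio with denominator zero is $+\infty$, $-\infty$ or $0$, according to the sign of its numerator. Define
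\begin{equation}\label{eq:usxi}
u=\frac{\sqrt m(\widehat\vartheta-\vartheta_k)}{\sigma_k},\qquad
s=\frac{\widehat\sigma^2}{\sigma_k^2},\qquad
\xi=\frac1{\sqrt m}\sum_{i=1}^m\psi_k(X_i).
\end{equation}
The next lemma contains everything we need about M-estimation.

\begin{lemma}\label{lem:block}
There are functions $A\le D$ of the sample such that $\|A\|_{2v}+\|D\|_v\le C$ and $|u|+|\xi|\le A$. On the event $\{A\le\sqrt m\}$, the matrix $\widehat H$ is invertible and
\[
|u-\xi|\le A^2/\sqrt m,\qquad |s-1|\le D/\sqrt m .
\]
\end{lemma}

We use three classical results on independent centered real variables $Y_i$ \citep{ct}.
\begin{itemize}
\item \emph{Marcinkiewicz--Zygmund.} If the $Y_i$ are identically distributed and $q\ge2$, then $\|m^{-1}\sum_{i\le m}Y_i\|_q\le C_qm^{-1/2}\|Y_1\|_q$.
\item \emph{Berry--Esseen.} If $\sum_i\EE Y_i^2=1$, then $d(\sum_iY_i)\le C\sum_i\EE|Y_i|^3$.
\item \emph{Lindeberg.} If, in a triangular array, $\sum_i\EE Y_i^2\to1$ and $\sum_i\EE Y_i^2\mathbb{I}\{|Y_i|>\epsilon\}\to0$ for all $\epsilon>0$, then $d(\sum_iY_i)\to0$.
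\end{itemize}

\section{The Wald-Type and Extreme Contrast Tests}\label{sec:tests}

The null hypothesis for component $j$ is $\mathcal H_0:\vartheta_1=\dots=\vartheta_K$. Each test rejects it when its statistic exceeds $z=\Phi^{-1}(1-\alpha/p)$.

\subsection{The Re-normalized Wald-type Test}

Let $\widehat\vartheta_k,\widehat\sigma_k,\xi_k$ be computed from the whole of block $k$, and write $\vartheta$ and $\widehat\vartheta$ for the vectors $(\vartheta_k)$ and $(\widehat\vartheta_k)$. Let $R$ be the $(K-1)\times K$ matrix with $(Rx)_k=x_k-x_{k+1}$, and put $\Lambda=\operatorname{diag}(\sigma_k^2/n_k)$ and $\widehat\Lambda=\operatorname{diag}(\widehat\sigma_k^2/n_k)$. The Wald statistic, its re-normalization and its noncentrality are
\[
Q=(R\widehat\vartheta)^\top(R\widehat\Lambda R^\top)^{-1}R\widehat\vartheta,\qquad
W=\frac{Q-(K-1)}{\sqrt{2K-2}},\qquad
\nu=\frac{(R\vartheta)^\top(R\Lambda R^\top)^{-1}R\vartheta}{\sqrt{2K-2}} .
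\]
We compare $W$ with the sum of independent variables
\[
S=\sum_{k=1}^KY_k,\qquad Y_k=\frac{\xi_k^2-1}{\sqrt{2K-2}} .
\]

\begin{lemma}\label{lem:clt}
As $K,n\to\infty$, we have $S\overset{d}{\to}\mathcal N(0,1)$ and $\max_k|Y_k|=o_p(1)$.
\end{lemma}

\begin{theorem}[Expansion and Consistency of the Wald Test]\label{thm:wald}
If $K\to\infty$ and $K=o(n)$, then
\[
W=S+\nu+o_p(1+\nu).
\]
In particular, $W\overset{d}{\to}\mathcal N(0,1)$ under $\mathcal H_0$, and $\PP(W>z)\to1$ if $\nu\to\infty$.
\end{theorem}

The last sentence is XGC's Theorem 1. Its two assertions come from the same expansion, so the alternative needs no separate argument.

\subsection{The Extreme Contrast Test}

Fix $\gamma\in(0,1)$ and suppose $(1-\gamma)n\ge1$. Divide block $k$ into a first split $\mathcal D_k^{[1]}$ of size $\lfloor(1-\gamma)n_k\rfloor$ and a second split $\mathcal D_k^{[2]}$ of size $m_k=\lceil\gamma n_k\rceil$. Superscripts show which split an estimate uses. Let $I=(\hat k,\hat l)$ index the largest and the smallest $\widehat\vartheta_k^{[1]}$, with ties broken by a fixed rule so that $\hat k\ne\hat l$. For $k\ne l$, define
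\[
t_{kl}=\frac{\widehat\vartheta_k^{[2]}-\widehat\vartheta_l^{[2]}}
{\{(\widehat\sigma_k^{[2]})^2/m_k+(\widehat\sigma_l^{[2]})^2/m_l\}^{1/2}},
\]
and let $\widetilde t_{kl}$ be the same ratio with $\vartheta_k-\vartheta_l$ subtracted from the numerator. The ECT statistic is $T=t_I$. Its centered version $\widetilde T=\widetilde t_I$ equals $T$ under $\mathcal H_0$.

The following lemma handles the selection. With $S_{kl}=0$ it is XGC's observation that selecting on the first splits costs nothing. The general case will give independence.

\begin{lemma}\label{lem:select}
For each $k\ne l$, let $S_{kl}$ be a function of the data outside $\mathcal D_k^{[2]}\cup\mathcal D_l^{[2]}$. Then, for all real $x$ and $y$,
\[
\bigl|\PP(S_I\le x,\ \widetilde T\le y)-\PP(S_I\le x)\Phi(y)\bigr|\le\max_{k\ne l}d(\widetilde t_{kl}).
\]
\end{lemma}

\begin{proof}
For fixed $(k,l)$, the variable $\widetilde t_{kl}$ and the pair $(I,S_{kl})$ use disjoint data. The difference on the left therefore equals
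\[
\sum_{k\ne l}\PP\{I=(k,l),\ S_{kl}\le x\}\,\{\PP(\widetilde t_{kl}\le y)-\Phi(y)\},
\]
and the first factors sum to at most one.
\end{proof}

\begin{theorem}[Normal Approximation for the ECT]\label{thm:ect}
For every $K\ge2$,
\[
d(\widetilde T)\le\max_{k\ne l}d(\widetilde t_{kl})\le Cn^{-v/(2v+3)} .
\]
\end{theorem}

This implies XGC's Theorem 2, whose rate is $n^{-v/(2v+4)}$. Turning to power, let $\Delta_j=\max_k\vartheta_k-\min_k\vartheta_k$ be the range of component $j$. Put $\mathcal S=\{j:\Delta_j>0\}$ and $\Delta_{\min}=\min_{j\in\mathcal S}\Delta_j$, and let $\widehat{\mathcal S}$ be the set of components rejected by the ECT. As in XGC, define
\[
\mathrm{Approx}_j=\{\vartheta_{\hat k}\ge\max_k\vartheta_k-\Delta_j/3,\quad \vartheta_{\hat l}\le\min_k\vartheta_k+\Delta_j/3\}.
\]

\begin{theorem}[Finite Sample Errors of the ECT]\label{thm:finite}
For $j\in\mathcal S$, we have $\PP(\mathrm{Approx}_j^c)\le CKn^{-v}\Delta_j^{-2v}$. Moreover,
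\[
\PP(\mathcal S\not\subset\widehat{\mathcal S})\le Cp\,n^{-v}(1+K\Delta_{\min}^{-2v}),\qquad
\PP(\widehat{\mathcal S}\not\subset\mathcal S)\le\alpha+Cp\,n^{-v/(2v+3)},
\]
and $\PP(\widehat{\mathcal S}\ne\mathcal S)$ is at most the sum of these two bounds.
\end{theorem}

Thus the ECT is consistent against fixed alternatives when $K=o(n^v)$. XGC's Theorem 3 states the bound on $\PP(\mathcal S\not\subset\widehat{\mathcal S})$ with $\max_j\Delta_j$ in place of $\Delta_{\min}$, and without the summand $1$. Appendix \ref{app:examples} shows that the bound fails in general with either of these changes. The summand $1$ can be absorbed into $C$ when the sets $\Theta_k$ share a point, since then $\Delta_j\le2r$.

\section{The Combined Test}\label{sec:comb}

XGC combine the two statistics as $TW=(\omega W+T)/\sqrt{\omega^2+1}$, with the weight $\omega=\min\{n/(K\log K),1\}$. The following theorem calibrates this test.

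\begin{theorem}[Joint Limit of Wald and ECT]\label{thm:joint}
If $K\to\infty$, $K=o(n)$ and $\nu=O(1)$, then for all real $x$ and $y$,
\[
\PP(W-\nu\le x,\ \widetilde T\le y)\to\Phi(x)\Phi(y).
\]
In particular, under $\mathcal H_0$ we have $\PP(W\le x,\ T\le y)\to\Phi(x)\Phi(y)$, and $TW\overset{d}{\to}\mathcal N(0,1)$ for any deterministic sequence of weights $\omega$.
\end{theorem}

The last sentence is XGC's Theorem 5 without its balance condition. The proof uses nothing about $I$ except that it is a function of the first splits, so it applies to any rule for choosing two blocks from those splits.

\section{Conclusions}\label{sec:concl}

The limit theory of the two tests follows from one expansion within each block. Adding its errors over the blocks gives Theorem \ref{thm:wald} and accounts for the condition $K=o(n)$. Applying it to just two blocks gives Theorem \ref{thm:ect}, with no condition on $K$. The independence in Theorem \ref{thm:joint} holds because no single block matters to the Wald statistic. This is true even of a very large block, since each block is standardized by its own sample size, and so no balance is needed.

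\appendix
\bigskip
\noindent Appendix \ref{app:thm} proves the theorems, and Appendix \ref{app:lem} proves Lemmas \ref{lem:block} and \ref{lem:clt}. The examples in Appendix \ref{app:examples} are not used in any proof.

\section{Proofs for the Main Theorems}\label{app:thm}

\subsection{Proof for Theorem \ref{thm:wald}}
\begin{proof}
Apply Lemma \ref{lem:block} to each whole block, obtaining $u_k,s_k,A_k,D_k$. The variable $\delta=\max_kD_k/\sqrt n$ satisfies $\EE\delta^2\le CK/n\to0$, so we may work on the event $\{\delta\le1/2\}$. There $\lambda_k=1/s_k$ satisfies $|\lambda_k-1|\le2D_k/\sqrt n$. Hence the inner product $\ip xy=\sum_k\lambda_kx_ky_k$ on $\mathbb R^K$ obeys
\begin{equation}\label{eq:ip}
|\ip xy-x^\top y|\le2\delta\|x\|\|y\| .
\end{equation}
Also, for $i=1,2$,
\[
|\lambda_ku_k^i-\xi_k^i|\le|\lambda_k-1|A_k^i+A_k^{i-1}|u_k-\xi_k|\le3A_k^iD_k/\sqrt n ,
\]
and $\EE A_k^iD_k\le C$ by the Cauchy--Schwarz inequality. Summing over $k$ gives, for $u=(u_k)$ and any deterministic $b\in\mathbb R^K$,
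\begin{equation}\label{eq:sums}
\ip uu=\sum_k\xi_k^2+O_p(K/\sqrt n),\qquad
\ip ub=\sum_kb_k\xi_k+O_p\bigl(\|b\|\sqrt{K/n}\bigr)=O_p(\|b\|).
\end{equation}
Here we used $\sum_k|b_k|\le\sqrt K\|b\|$ and $\EE(\sum_kb_k\xi_k)^2=\|b\|^2$.

For any positive weights $w_k$ and $\Gamma=\operatorname{diag}(1/w_k)$, the matrix $\Gamma^{1/2}R^\top(R\Gamma R^\top)^{-1}R\Gamma^{1/2}$ is the orthogonal projection whose kernel is spanned by the vector $(\sqrt{w_k})$. Applying it to $\Gamma^{-1/2}x$ gives Cochran's form
\begin{equation}\label{eq:cochran}
(Rx)^\top(R\Gamma R^\top)^{-1}Rx=\sum_kw_kx_k^2-\Bigl(\sum_kw_kx_k\Bigr)^2\Big/\sum_kw_k .
\end{equation}
Now take $w_k=n_k/\sigma_k^2$. As $R$ annihilates constant vectors, we may subtract a common constant from all $\vartheta_k$ and $\widehat\vartheta_k$ so that $\sum_kw_k\vartheta_k=0$. Put $\mu_k=\sqrt{w_k}\vartheta_k$ and $a_k=(w_k/\sum_lw_l)^{1/2}$. Then $\|a\|=1$, $a^\top\mu=0$ and $\sqrt{w_k}\widehat\vartheta_k=u_k+\mu_k$. Using \eqref{eq:cochran} with the weights $w_k$ and then $\lambda_kw_k$, we get
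\[
\nu\sqrt{2K-2}=\|\mu\|^2,\qquad
Q=\ip{u+\mu}{u+\mu}-\frac{\ip{u+\mu}a^2}{\ip aa}.
\]
By \eqref{eq:ip}, $\ip\mu\mu=\|\mu\|^2\{1+o_p(1)\}$, $\ip\mu a=o_p(1)\|\mu\|$ and $\ip aa=1+o_p(1)$. By \eqref{eq:sums}, $\ip u\mu=O_p(\|\mu\|)$ and $\ip ua=O_p(1)$. Therefore
\[
Q=\sum_k\xi_k^2+\|\mu\|^2\{1+o_p(1)\}+O_p(1+\|\mu\|+K/\sqrt n).
\]
The last term is $o_p(\sqrt K+\|\mu\|^2)$, because $K=o(n)$ and $\|\mu\|\le K^{-1/4}(\sqrt K+\|\mu\|^2)$. Subtracting $K-1$ and dividing by $\sqrt{2K-2}$ proves the expansion. The two consequences follow from Lemma \ref{lem:clt}, since $\nu=0$ under $\mathcal H_0$.
\end{proof}

\subsection{Proof for Theorem \ref{thm:ect}}
\begin{proof}
The first inequality is Lemma \ref{lem:select} with $S_{kl}=0$ and $x=0$. For the second, fix $k\ne l$ and apply Lemma \ref{lem:block} to the two second splits, to which the symbols of \eqref{eq:usxi} now refer. Let $(b_k,b_l)$ be the unit vector in the direction of $(\sigma_k/\sqrt{m_k},\sigma_l/\sqrt{m_l})$. Then
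\[
\widetilde t_{kl}=(b_ku_k-b_lu_l)/\sqrt{\bar s},\qquad \bar s=b_k^2s_k+b_l^2s_l .
\]
The Berry--Esseen theorem gives $d(\xi_{kl})\le C/\sqrt n$ for $\xi_{kl}=b_k\xi_k-b_l\xi_l$.

Put $A=A_k+A_l$ and $\delta=(D_k+D_l)/\sqrt{\gamma n}$. If $\delta\le1/2$, then $|\bar s^{-1/2}-1|\le|\bar s-1|\le\delta$ and $|u_k-\xi_k|+|u_l-\xi_l|\le A\delta$, so that $|\widetilde t_{kl}-\xi_{kl}|\le2A\delta$. H\"older's inequality gives $\|A\delta\|_{2v/3}\le\|A\|_{2v}\|\delta\|_v\le C/\sqrt n$. Since $\Phi$ is $1$-Lipschitz, for every $\epsilon>0$,
\[
d(\widetilde t_{kl})\le d(\xi_{kl})+\epsilon+\PP(\delta>1/2)+\PP(2A\delta>\epsilon)
\le Cn^{-1/2}+\epsilon+C(\epsilon\sqrt n)^{-2v/3},
\]
by Markov's inequality. Take $\epsilon=n^{-v/(2v+3)}$.
\end{proof}

\subsection{Proof for Theorem \ref{thm:finite}}
\begin{proof}
Fix $j\in\mathcal S$. The event $\mathrm{Approx}_j$ holds if $|\widehat\vartheta_k^{[1]}-\vartheta_k|\le\Delta_j/6$ for all $k$. Lemma \ref{lem:block} gives $\|\widehat\vartheta_k^{[1]}-\vartheta_k\|_{2v}\le C/\sqrt n$, so the first claim follows from Markov's inequality and a union bound.

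On $\mathrm{Approx}_j$ we have $\vartheta_{\hat k}-\vartheta_{\hat l}\ge\Delta_j/3$. Condition on $I=(k,l)$ for a pair with such a gap. This does not change the law of the second splits, and we apply Lemma \ref{lem:block} to them. Outside an event of probability at most $Cn^{-v}$, both $A_k\le\sqrt{m_k}$ and $A_l\le\sqrt{m_l}$. Then the numerator of $t_{kl}$ is at least $\Delta_j/3-C(A_k+A_l)/\sqrt n$, and its denominator is at most $C(1+D_k+D_l)^{1/2}/\sqrt n$. So $t_{kl}\le z$ forces
\[
\sqrt n\,\Delta_j\le C\{A_k+A_l+(1+D_k+D_l)^{1/2}\}.
\]
The right side has bounded $\|\cdot\|_{2v}$ norm, so this has probability at most $Cn^{-v}\Delta_j^{-2v}$. Altogether $\PP(j\notin\widehat{\mathcal S})\le Cn^{-v}(1+K\Delta_j^{-2v})$. For $j\notin\mathcal S$, Theorem \ref{thm:ect} gives $\PP(j\in\widehat{\mathcal S})\le\alpha/p+Cn^{-v/(2v+3)}$. Sum these bounds over $j$.
\end{proof}

\subsection{Proof for Theorem \ref{thm:joint}}
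\begin{proof}
Let $S_{kl}=S-Y_k-Y_l$, which uses no data from blocks $k$ and $l$. Since $|S_I-S|\le2\max_k|Y_k|$, Lemma \ref{lem:clt} and Theorem \ref{thm:wald} give $S_I\overset{d}{\to}\mathcal N(0,1)$ and $W-\nu=S_I+o_p(1)$. Lemma \ref{lem:select} and Theorem \ref{thm:ect} then give $\PP(S_I\le x,\ \widetilde T\le y)\to\Phi(x)\Phi(y)$. By Slutsky's theorem, $S_I$ may be replaced by $W-\nu$.

Under $\mathcal H_0$ we have $\nu=0$ and $\widetilde T=T$. Every subsequence has a further subsequence along which the unit vector $(\omega,1)/\sqrt{\omega^2+1}$ converges, and along it $TW\overset{d}{\to}\mathcal N(0,1)$. The whole sequence therefore has this limit.
\end{proof}

\section{Proofs for the Lemmas}\label{app:lem}

\subsection{Proof for Lemma \ref{lem:block}}
\begin{proof}
Drop the index $k$ and translate so that $\theta^*=0$. Let $\ell$ be the sample mean of the loss, and let bars denote the other sample means. Put
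\[
\eta=\|\nabla\ell(0)\|+\|\nabla^2\ell(0)-H\|+|\bar G-\EE G|+|\bar B-\EE B|,\qquad
\zeta=\|\bar Z(0)-\Sigma\| .
\]
The Marcinkiewicz--Zygmund inequality, applied entrywise, gives $\|\eta\|_{2v}+\|\zeta\|_v\le C/\sqrt m$.

Let $\rho_0=\min\{\rho,\kappa/(4L+4)\}$ and $\eta_0=\min\{1,\kappa/4,\kappa\rho_0/8\}$, and suppose first that $\eta\le\eta_0$. Then $\bar G,\bar B\le L+1$, and for $\|\theta\|\le\rho_0$,
\begin{equation}\label{eq:hess}
\|\nabla^2\ell(\theta)-H\|\le\eta+(L+1)\|\theta\|\le\kappa/2 .
\end{equation}
So the eigenvalues of $\nabla^2\ell$ are at least $\kappa/2$ on this ball. On its boundary, $\ell(\theta)-\ell(0)\ge-\eta\rho_0+\kappa\rho_0^2/4>0$. By convexity, $\ell\le\ell(0)$ on the segment from $0$ to $\widehat\theta$, so $\widehat\theta$ lies in the open ball. Hence $\|\widehat H^{-1}\|\le2/\kappa$ and
\[
0=\nabla\ell(\widehat\theta)=\nabla\ell(0)+J\widehat\theta,\qquad J=\int_0^1\nabla^2\ell(t\widehat\theta)\,dt .
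\]
As $\|J^{-1}\|\le2/\kappa$, this gives $\|\widehat\theta\|\le2\eta/\kappa$. By \eqref{eq:hess} and the Lipschitz condition on $Z$,
\[
\|J-H\|+\|\widehat H-H\|\le C\eta,\qquad\|\widehat\Sigma-\Sigma\|\le\zeta+C\eta .
\]
The identity $\widehat\theta+H^{-1}\nabla\ell(0)=H^{-1}(H-J)\widehat\theta$ now yields $|u-\xi|\le C\sqrt m\,\eta^2$. Also $\widehat H^{-1}-H^{-1}=\widehat H^{-1}(H-\widehat H)H^{-1}$ has norm at most $C\eta$. Replacing first $\widehat\Sigma$ and then each $\widehat H^{-1}$ in $\widehat H^{-1}\widehat\Sigma\widehat H^{-1}$ by its population value yields $|s-1|\le C(\eta+\zeta)$.

If instead $\eta>\eta_0$, then $\|\widehat\theta\|\le r\le r\eta/\eta_0$. Thus $|u|+|\xi|\le C\sqrt m\,\eta$ in both cases. Take $A=C_0\sqrt m\,\eta$ and $D=C_0\sqrt m(\eta+\zeta)$, with a large enough constant $C_0\ge1/\eta_0$. Then $A\le\sqrt m$ implies $\eta\le\eta_0$, and all the claims follow.
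\end{proof}

\subsection{Proof for Lemma \ref{lem:clt}}
\begin{proof}
Put $V_k=(\xi_k^2-1)^2$ and $V=(N^2-1)^2$, where $N\sim\mathcal N(0,1)$. Expanding $\EE\xi_k^4$ gives
\[
\EE V_k=2+\{\EE\psi_k^4(X)-3\}/n_k\to2=\EE V
\]
uniformly in $k$. In particular $\sum_k\EE Y_k^2\to1$. By the Berry--Esseen theorem, $\max_kd(\xi_k)\to0$, so $\EE\min(V_k,h)\to\EE\min(V,h)$ uniformly in $k$ for each $h>0$. Subtracting, $\EE(V_k-h)_+\to\EE(V-h)_+$ uniformly in $k$. Since $x\mathbb{I}\{x>2h\}\le2(x-h)_+$, for every $\epsilon>0$,
\[
\limsup\sum_k\EE Y_k^2\mathbb{I}\{|Y_k|>\epsilon\}
\le\limsup\frac{2K}{2K-2}\max_k\EE(V_k-h)_+=\EE(V-h)_+ .
\]
Letting $h\to\infty$ verifies Lindeberg's condition, so $S\overset{d}{\to}\mathcal N(0,1)$. Finally, $\PP(\max_k|Y_k|>\epsilon)\le\epsilon^{-2}\sum_k\EE Y_k^2\mathbb{I}\{|Y_k|>\epsilon\}\to0$.
\end{proof}

\section{Examples on the Form of the Statements}\label{app:examples}

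\paragraph{Convexity.} Take $p=1$, $n_k=n$, $K=\lfloor\sqrt n\rfloor$, $F_k=\mathcal N(0,1)$, $\Theta_k=[-2,2]$ and
\[
M_k(x;\theta)=(\theta^2-1)^2+2^{-k}(\theta-1)^2-x\theta .
\]
All assumptions other than convexity hold, and $\theta_k^*=1$ for every $k$. The empirical loss is an even function minus $(\bar X_k+2^{1-k})\theta$. So for $k\in\{K-1,K\}$, the estimator $\widehat\theta_k$ converges in law to a uniform random sign, while $\widehat\sigma_k^2\to1/64$ in probability. With probability tending to $1/2$ the two signs differ. In that case $|\widetilde t_{K-1,K}|$ has order $\sqrt n$ and $Q$ has order at least $n$. Hence XGC's Theorems 1, 2 and 5 fail for this loss.

\paragraph{The smallest range.} Take two bivariate normal location models with identity covariance, $\Delta_1=1$ and $\Delta_2=1/n$. The ECT misses the second component with probability tending to $1-\alpha/2$, whereas a bound in terms of $\max_j\Delta_j$ would tend to zero.

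\paragraph{Unbounded ranges.} Take $K=2$, $p=1$, $\alpha<1/2$, $\Theta_k=\theta_k^*+[-1,1]$ and the loss $(y-x\theta)^2/2$. Let $y=x\theta_k^*+\varepsilon$, where $\varepsilon$ is an independent uniform sign and $\PP(x\le t)=1/\log(e/t)$ for $0<t\le1$. The assumptions hold with constants free of $\Delta_1$. If every covariate in $\mathcal D_1^{[2]}$ is at most $t\le1/2$, then every residual there has absolute value at least $1/2$, and so $|T|\le2t\sqrt{m_1}(\Delta_1+2)$. Fix the sample sizes and take $t=c/\Delta_1$ with $c$ small. As $\Delta_1\to\infty$, the ECT fails to reject with probability at least $\{\log(e\Delta_1/c)\}^{-m_1}$, which is not $O(\Delta_1^{-2v})$.

\end{document}
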